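\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\title{Zipf and non-Zipf laws for transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a transformer with fixed weights, exact arithmetic and unbounded context, which types random letters until it types a ``space''. List its complete outputs by decreasing probability, and let $p(t)$ be the probability of the $t$th one.

We prove that the classification known for finite Markov chains (a finite list, a power law, or a stretched exponential law, in the sense of the asymptotics of $\ln p(t)$) holds for every transformer with continuous layers and softmax sampling. The case is determined by the graph of permitted transitions alone. In particular, if there are at least two letters and no transition is forbidden, then $p(t)=t^{-1/\beta+o(1)}$ for some $\beta\in(0,1)$, whatever the weights. If, in addition, the $L$ layers are smooth, all attention is global, and the positional frequencies are Diophantine (as the standard rotary ones are), then $p(t)=t^{-1/\beta}\exp O((\ln\ln t)^{AL})$, where $A$ depends only on the frequencies. Examples show that the power of $\ln\ln t$ must grow linearly with the depth and that smoothness is needed. Under top-2 sampling the classification fails already for one layer: the law may be of lognormal type or have no exponent, and the existence of a power lower bound is undecidable.
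\end{abstract}

\section{Introduction.}

Since the work of Mandelbrot~\cite{mand} and Miller~\cite{miller} it has been known that a power law for ranked frequencies can come from the mechanism that produces a text, regardless of its content. For a monkey that types independent letters with unequal probabilities this was proved by Conrad and Mitzenmacher~\cite{CM}. Bochkarev and Lerner~\cite{BL} asked why the power law sometimes fails, and answered the question for finite Markov chains. The ranked probabilities of trajectories obey a power law if two cycles of the transition graph have a common vertex. Otherwise the list is finite or decays faster than every power. They also found that logarithmic corrections can spoil the exact power order. The classification was obtained independently by Edwards, Foxall and Perkins~\cite{EFP}, refined in~\cite{BL2}, and compared with data in~\cite{PFGE}.

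Today's text generators are transformers~\cite{vaswani}, in which each letter depends on all the previous ones through several layers of attention. It is natural to ask whether such a source must obey the Zipf law, or whether suitable weights can produce another law. Cutting the context to a fixed window gives a Markov chain, but this does not answer the question. In Section~2 we give a one-layer transformer whose exponent differs from that of all its windowed versions. The reason is that the influence of an early letter on the probability of a long word grows without bound. The renewal equations and Perron eigenvectors of the Markov theory are therefore not available.

In this paper we prove that the classification nevertheless holds for all transformers with continuous layers and softmax sampling. For smooth transformers with global attention, Diophantine positional frequencies and no forbidden transitions we prove much more. The correction to the power law is at most quasi-polynomial in $\ln t$, and its degree is governed by the number of layers. We also show that truncated sampling does produce other laws. As in~\cite{BL}, the ranked objects are complete outputs of the source. We make no claim about frequencies of tokens inside one running text.

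The proofs replace homogeneity in time by invariance under dilation: stretching a word approximately multiplies the logarithm of its probability by the same factor. The sharp result needs this with an error that is polylogarithmic in the length $n$, far below the usual fluctuations of order $\sqrt n$. The main step is to bound the second differential of the log-probability by a fixed quadratic form of polylogarithmic trace.

The closest result known to us for sources with this kind of memory is the large deviation principle of Budhiraja, Waterbury and Zoubouloglou~\cite{BWZ} for a class of self-interacting Markov chains. Such chains correspond to one layer without positional encoding, and the accuracy there is $e^{o(n)}$. The limit of infinitely long generation by transformers is studied in~\cite{blumer}. The small influence of one letter on one later prediction was observed by Hahn~\cite{hahn}; for its relation to iterated Ces\`aro means see~\cite{chow}. The description of causal attention by measures with a time coordinate is taken from~\cite{CAP}. Section~5 follows the mean-field approach to nonlinear large deviations~\cite{CD}, with a splitting of the spectrum as in~\cite{BM}. We know of no earlier rank-frequency theorem for the outputs of transformers with unbounded context.

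\section{The exact statement of main results.}

Let $\Sigma$ be a set of $N$ letters, let $*$ be the start symbol, and let $0$ be the space. The permitted transitions form a directed graph $G_0$ on $\Sigma\cup\{*,0\}$, possibly with loops. No arc enters $*$ or leaves $0$, and every letter lies on a path from $*$ to $0$. Let $G$ be the subgraph induced on $\Sigma$. We call $G_0$ {\it full} if it has all arcs from $\Sigma\cup\{*\}$ to $\Sigma\cup\{0\}$. A {\it word} of length $|w|=n$ is a path $w=(x_1,\ldots,x_{n+2})$ with $x_1=*$ and $x_{n+2}=0$.

Fix a vector of positional frequencies $\theta\in\mathbb{R}^r$, $r\ge0$. The {\it phase} of position $k$ is the point $k\theta$ of the torus $\T=(\mathbb{R}/2\pi\Z)^r$. A {\it transformer} with $L$ layers computes finite-dimensional vectors
\begin{equation}
\label{net}
h^0_k=e(x_k,k\theta),\qquad
h^\ell_k=\Phi_\ell\Bigl(h^{\ell-1}_{k-W},\ldots,h^{\ell-1}_k,\ \frac1k\sum_{j=1}^kK_\ell(h^{\ell-1}_k,h^{\ell-1}_j)\Bigr),\quad 1\le\ell\le L.
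\end{equation}
Here $W\ge0$ is a fixed integer, vectors with nonpositive indices are zero, and the maps $e,K_\ell,\Phi_\ell$ are defined everywhere. The coordinates of $h^L_k$ (the {\it logits}) are indexed by $\Sigma\cup\{0\}$. The next symbol is drawn by {\it softmax sampling}:
\begin{equation}
\label{soft}
\Pr(x_{k+1}=b\mid x_1,\ldots,x_k)=\frac{\exp h^L_k(b)}{\sum_{b':\,x_k\to b'}\exp h^L_k(b')}\quad\text{for arcs $x_k\to b$ of $G_0$.}
\end{equation}

Formula (\ref{net}) contains the usual architecture. An attention head returns a quotient $\sum_{j\le k}e^{S_{kj}}v_j\big/\sum_{j\le k}e^{S_{kj}}$. We take the summands of all numerators and denominators as the components of $K_\ell$. The map $\Phi_\ell$ performs the division; the averaged denominators stay in a compact subset of $(0,\infty)$, so no singularity arises. It also performs the residual connection, the normalization, the feed-forward block, and any sliding-window heads. Sinusoidal and rotary~\cite{rope} encodings are obtained by carrying the sines and cosines of the phase as extra coordinates.

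The probability $\Pr(w)$ of a word is the product of the factors (\ref{soft}). Let $p(t)$ be the $t$th largest of these probabilities, counted with multiplicity, and put $Z_n(s)=\sum_{|w|=n}\Pr(w)^s$.

\begin{mytheorem}
\label{main}
Let the maps $e,K_\ell,\Phi_\ell$ be continuous, and let $\theta$ be arbitrary.
\begin{itemize}
\item[{\rm\bf 1.}] If $G$ has no cycles, then there are finitely many words.
\item[{\rm\bf 2.}] If two different simple cycles of $G$ share a vertex, then $p(t)=t^{-1/\beta+o(1)}$ for some $\beta\in(0,1)$.
\item[{\rm\bf 3.}] In the remaining case, let $D\ge1$ be the largest number of simple cycles met by one path of $G$. Then $p(t)=\exp(-(\eta+o(1))\,t^{1/D})$ for some $\eta\in(0,\infty)$.
\end{itemize}
\end{mytheorem}

We call $\theta$ {\it Diophantine} with exponent $\tau$ if, for some $c>0$ and all $\alpha\in\Z^r$,
\begin{equation}
\label{dioph}
\text{either}\quad \alpha\cdot\theta\in2\pi\Z\quad\text{or}\quad \mathop{\rm dist}(\alpha\cdot\theta,2\pi\Z)\ge c|\alpha|^{-\tau}.
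\end{equation}

\begin{mytheorem}
\label{sharp}
Let $G_0$ be full, $N\ge2$, $L\ge1$ and $W=0$. Let $e,K_\ell,\Phi_\ell$ be of class $C^\infty$, and let $\theta$ satisfy~{\rm(\ref{dioph})}. There is a constant $A$, depending only on $r$ and $\tau$, with the following properties.
\begin{itemize}
\item[{\rm\bf 1.}] For each $s\in(0,1]$ there is a number $\mathcal P(s)$ such that $\ln Z_n(s)=n\mathcal P(s)+O((\ln n)^{AL})$. The exponent $\beta$ is the only root of the equation $\mathcal P(\beta)=0$.
\item[{\rm\bf 2.}] We have
$$
p(t)=t^{-1/\beta}\exp O\bigl((\ln\ln t)^{AL}\bigr).
$$
The same formula, with the same $\beta$, holds for the continuations of any fixed initial string of letters (a prompt).
\end{itemize}
\end{mytheorem}

\begin{mytheorem}
\label{non}
Each of the following occurs with a full graph, $W=0$, and no positional encoding.
\begin{itemize}
\item[{\rm\bf 1.}] For every $L\ge1$ there is a smooth transformer with $L$ layers such that
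$$
p(t)=t^{-1/\beta}\exp\bigl(-(1+o(1))(\ln\ln t)^L/L!\bigr).
$$
\item[{\rm\bf 2.}] There is a piecewise linear transformer with one layer such that $p(t)\le t^{-1/\beta}\exp(-c(\ln t)^{1/3})$ for some $c>0$ and all large $t$. Here $\beta$ is its exponent from Theorem~\ref{main}.
\item[{\rm\bf 3.}] Suppose that only the two symbols with the largest logits are kept in~{\rm(\ref{soft})} (top-2 sampling). Consider transformers with one layer, linear maps $K_1,\Phi_1$ and rational weights. For every integer $d\ge2$, one of them has $\ln(1/p(t))=\Theta((\ln t)^d)$. For another one, $\ln(1/p(t))/\ln t$ has a finite lower limit and an infinite upper limit. No algorithm decides from the weights whether $\ln(1/p(t))=O(\ln t)$.
\end{itemize}
\end{mytheorem}

{\bf Remark~1.} With $L=r=0$ we recover the Markov chains of~\cite{BL}; the transitions from $*$ form the initial distribution. Theorem~\ref{main} also covers decoding constrained by a finite deterministic automaton, since its transitions can be taken as letters. It does not cover discontinuous routing, or attention scores that are rescaled with the length.

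\medskip
{\bf Remark~2.} Condition (\ref{dioph}) holds when the components of $\theta$ are algebraic, as are the standard frequencies $10000^{-j/r}$. Indeed, $\alpha\cdot\theta$ then has bounded degree and height polynomial in $|\alpha|$. Liouville's inequality bounds its distance from $0$ when it is nonzero. Its distance from the other points of $2\pi\Z$ is bounded by Mahler's theorem~\cite{mahler}: for each $d$ there is $C$ such that $|\pi-\zeta|\ge H^{-C}$ for all algebraic $\zeta$ of degree at most $d$ and height at most $H$, where $H\ge2$. Thus Theorem~\ref{sharp} applies, for all weights, to the architecture of~\cite{llama} with unbounded context (global rotary attention, SwiGLU blocks, and RMS normalization with its usual positive regularizer). We do not determine the best power of $\ln\ln t$; it lies between $L$ and $AL$.

\medskip
{\bf Example.} Let $\Sigma=\{a,b\}$, and let $y_k$ be the share of the letter $a$ among $x_1,\ldots,x_k$. One attention head computes it. Give each letter the probability $e^{-1-y_k}$ and the space the rest. For $|w|=n$ we get $-\ln\Pr(w)=n+\sum_{j:\,x_j=a}\ln(n/j)+O(\ln n)$. Hence
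$$
\mathcal P(s)=-s+\int_0^1\ln(1+u^s)\,du,
$$
and the root is exactly $\beta=1/2$. Now compute $y_k$ from a fixed number of last symbols only. The source becomes a Markov chain of finite order, and $-\ln\Pr(w)$ is $n$ plus the number of letters $a$, up to a bounded term. Its exponent solves $s=\ln(1+e^{-s})$. It equals $\ln\frac{1+\sqrt5}2=0.481\ldots$ for every size of the window.

\medskip
In the proofs we use the {\it cost} $I(w)=-\ln\Pr(w)$ and the number $\tilde Q(z)$ of words with $I(w)\le z$. For $z=-\ln p(t)$ we have $\tilde Q(z-1)<t\le\tilde Q(z)$, so it suffices to estimate $\tilde Q$. The letters $c,C$ denote positive constants that depend only on the source and may change from line to line.

\section{Profiles of long words. Proof of Theorem~\ref{main}.}

The first item is obvious. For the other two we need a rough estimate of the cost and a description of its limit.

\begin{mylemma}
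\label{rough}
We have $c|w|-C\le I(w)\le C(|w|+1)$. For some $s<1$ the sums $Z_n(s)$ decrease exponentially.
\end{mylemma}

{\bf Proof of Lemma~\ref{rough}:} By induction on $\ell$, the vectors $h^\ell_k$ lie in a compact set independent of $k$ and of the word. So each permitted transition has probability at least some $c_1\in(0,1)$, which gives the upper bound. From every letter a path of at most $N$ arcs leads to $0$. Whatever the past, the continuations by $N$ further letters thus have total probability at most $1-c_1^N$. This gives the lower bound. The sum of the $s$th powers of their probabilities is at most $c_1^{N(s-1)}(1-c_1^N)$, which is less than one for $s$ close to one. The lemma is proved.

\medskip
Let $Y=\T\times(\Sigma\cup\{*,0\})^{\Z}$. This is a compact metrizable space. Let $T$ be the homeomorphism of $Y$ that adds $\theta$ to the phase and shifts the sequence. Extend a word $w$ of length $n\ge1$ by symbols $*$ to the left and $0$ to the right, and put $y_k=(k\theta,(x_{k+j})_{j\in\Z})$, so that $y_{k+1}=Ty_k$. The {\it profile} of $w$ is the probability measure
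$$
\omega_w=\frac1n\sum_{k=1}^n\delta_{(k/n,\,y_k)}\quad\text{on }[0,1]\times Y.
$$

\begin{mylemma}
\label{profile}
If $|w_i|\to\infty$ and $\omega_{w_i}\to\omega$ weakly, then $I(w_i)/|w_i|$ tends to a positive number $\mathcal I(\omega)$ that depends only on $\omega$.
\end{mylemma}

{\bf Proof of Lemma~\ref{profile}:} The first marginal of $\omega$ is Lebesgue measure. Let $H^0(u,y)$ be the value of $e$ at the central symbol and the phase of $y$, where we set $e(0,\cdot)=0$. Define
$$
H^\ell(u,y)=\Phi_\ell\Bigl(H^{\ell-1}(u,T^{-W}y),\ldots,H^{\ell-1}(u,y),\ \frac1u\int_{(0,u]\times Y}K_\ell\bigl(H^{\ell-1}(u,y),H^{\ell-1}(\cdot)\bigr)\,d\omega\Bigr).
$$
These functions are bounded and continuous on $(0,1]\times Y$. We claim that, with $n=|w_i|$ and for each $\varepsilon>0$,
$$
\max_{\varepsilon n\le k\le n}|h^\ell_k-H^\ell(k/n,y_k)|\to0.
$$
This is clear for $\ell=0$. Suppose it holds for $\ell-1$. Then, for fixed $u$ and $v$,
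$$
\frac1n\sum_{j\le un}K_\ell(v,h_j^{\ell-1})\ \longrightarrow\ \int_{(0,u]\times Y}K_\ell(v,H^{\ell-1}(\cdot))\,d\omega,
$$
because the integrand, extended by zero, is bounded and continuous $\omega$-almost everywhere. The sums are equicontinuous in $v$, and Lipschitz in $u$ up to $O(1/n)$. So the convergence is uniform for $u\in[0,1]$ and $v$ in a compact set. The claim for $\ell$ now follows from the uniform continuity of $\Phi_\ell$ on compact sets.

The cost of the $k$th transition is a bounded continuous function of $(h^L_k,x_k,x_{k+1})$. One more application of weak convergence gives the limit. It is positive by Lemma~\ref{rough}. The lemma is proved.

\medskip
{\bf Proof of Theorem~\ref{main}.2:} Put $\beta=\limsup z^{-1}\ln\tilde Q(z)$. Two cycles with a common vertex give exponentially many words, so $\beta>0$ by Lemma~\ref{rough}. The same lemma and the inequality $\tilde Q(z)\le e^{sz}\sum_nZ_n(s)$ give $\beta<1$. We must show that the lower limit is also $\beta$.

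Let $z_i\to\infty$ realize the upper limit. Words of cost at most $z_i$ have $O(z_i)$ possible lengths. The compact metrizable space of probability measures on $[0,1]\times Y$ can be cut into at most $z_i$ parts whose diameters tend to zero. Passing to a subsequence, we obtain sets $S_i$ of words of a common length $n_i\to\infty$ and of cost at most $z_i$, with $\ln|S_i|=(\beta+o(1))z_i$, whose profiles converge uniformly to one measure $\omega$. Put $\mathcal I=\mathcal I(\omega)$. Lemma~\ref{profile} gives $z_i\ge(\mathcal I-o(1))n_i$, and so
\begin{equation}
\label{many}
\ln|S_i|\ge(\beta\mathcal I-o(1))\,n_i.
\end{equation}
Fix $\varepsilon>0$. By the same lemma, $\omega$ has a neighborhood $\mathcal O$ such that $I(w)\le(\mathcal I+\varepsilon)|w|$ for all sufficiently long words with profile in $\mathcal O$.

We now stretch the words of $S_i$. Choose a large integer $B$, a small $\delta>0$, and then a large $i$. Cut all these words at the same positions into $B$ subpaths ({\it blocks}) of length $n_i/B+O(1)$. Keeping at least a share $N^{-B}$ of $S_i$, we may assume that the cut vertices $v_0=*,v_1,\ldots,v_B=0$ are the same for all words. Let $S_{ij}$ be the set of their $j$th blocks. Call $j$ {\it regular} if $v_{j-1}$ and $v_j$ lie in one strongly connected component of $G$. At most $N+1$ indices are not regular.

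Given an integer $M\ge1$, we build new words by going through $j=1,\ldots,B$. For an irregular $j$ we write one fixed block from $S_{ij}$. For a regular $j$ we write $M$ arbitrary blocks from $S_{ij}$, joined by fixed return paths from $v_j$ to $v_{j-1}$.

The return paths can be chosen so that every block starts within $\delta$ of its original phase. Indeed, let $d$ be the period of the component. A block together with a return path has length divisible by $d$. We may append a closed path of any length $dl$ with $l\ge l_0$. For some $l_1$ the points $dl\theta$, $l_0\le l\le l_1$, are $(\delta/B)$-dense in the closure of the group $d\theta\Z$. So after each return we can bring the phase shift accumulated at the index $j$ within $\delta/B$ of zero. The lengths of the return paths are bounded independently of $i$ and $M$.

The new words have length $Mn_i(1+O(1/B)+o(1))$, where $o(1)$ refers to $i\to\infty$ and is uniform in $M$. On any block from $S_{ij}$, in its original place, the empirical distribution of the points $y_k$ is close to $B\,\omega([\frac{j-1}B,\frac jB]\times\cdot)$. In a new word this block stands at the relative position $j/B+O(1/B)+o(1)$. Its phases have moved by at most $\delta$, and any fixed number of neighbors of a letter has changed only near its ends. Hence, for suitable $B,\delta,i$ and all $M$, the new words have profiles in $\mathcal O$ and lengths between $(1-\varepsilon)Mn_i$ and $(1+\varepsilon)Mn_i$.

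Different choices of blocks give different words. We have $\prod_j|S_{ij}|\ge N^{-B}|S_i|$, and the irregular indices contribute $e^{O(n_i/B)}$ to this product. By (\ref{many}), for large $B$ and $i$,
$$
\ln\tilde Q\bigl((\mathcal I+\varepsilon)(1+\varepsilon)Mn_i\bigr)\ge(\beta\mathcal I-\varepsilon)Mn_i\quad\text{for all }M\ge1.
$$
Since $\tilde Q$ is monotone and $\varepsilon$ is arbitrary, $\liminf z^{-1}\ln\tilde Q(z)\ge\beta$, as required.

\medskip
{\bf Proof of Theorem~\ref{main}.3:} Now every strongly connected component that has an arc is a single cycle. As in~\cite{BL}, each word arises in exactly one way from a simple path from $*$ to $0$, by inserting $k_1,\ldots,k_d\ge0$ full turns around the $d\le D$ cycles that this path meets. By Lemma~\ref{rough}, the paths with $d<D$ contribute $O(z^{D-1})$ to $\tilde Q(z)$.

Let $M$ be the number of connected components of the closure of $\theta\Z$ in $\T$. Fix a path with $d=D$, and fix the residues of $k_1,\ldots,k_D$ modulo $M$. While a word runs around a cycle of length $l$, the phases at a given vertex equidistribute in a coset of the closure of $l\theta\Z$, uniformly in the starting phase. This subgroup has finite index in the closure of $\theta\Z$, so it contains the identity component. The coset therefore depends only on the fixed residues.

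Consequently, if $(k_1,\ldots,k_D)/z\to\zeta\in(0,\infty)^D$ as $z\to\infty$, then the profiles converge to a limit determined by the direction of $\zeta$. By Lemma~\ref{profile}, $I(w)/z\to\Psi(\zeta)$, where $\Psi$ is measurable, homogeneous of degree one, and satisfies $c|\zeta|\le\Psi(\zeta)\le C|\zeta|$. By homogeneity the set $\{\Psi=1\}$ has volume zero. Dominated convergence shows that our family contains $(\mathop{\rm vol}\{\Psi\le1\}+o(1))(z/M)^D$ words of cost at most $z$. Summing over the finitely many families, we find that $\tilde Q(z)/z^D$ has a finite positive limit. Theorem~\ref{main} is proved.

\section{Differential properties of the cost of a word.}

In Sections~4--6 the assumptions of Theorem~\ref{sharp} are in force, $n$ is large, and $\lambda=\ln n$. The symbol $\Lambda$ stands for a quantity $C\lambda^{AL}$ with $A$ depending only on $r$ and $\tau$. Both $C$ and $A$ may increase from one occurrence to the next.

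Put $X=(\Sigma\cup\{*\})\times\T$. A {\it relaxed word} is a sequence $m=(m_1,\ldots,m_n)$ of probability measures on $X\times\Sigma$. We write $m_k(f)$ for the integral of $f$, and $\langle f,m\rangle=\sum_km_k(f_k)$ for a sequence of functions $f=(f_k)$. A relaxed word defines functions on $X$ by $H^0_k=e$ and
$$
H^\ell_k(\xi)=\Phi_\ell\Bigl(H^{\ell-1}_k(\xi),\ \frac1k\sum_{j\le k}m_j\bigl(K_\ell(H^{\ell-1}_k(\xi),H^{\ell-1}_j(\cdot))\bigr)\Bigr).
$$
They take values in a fixed compact set. Let $g_k(\xi,b)$ be minus the logarithm of the softmax probability of the letter $b$ for the logits $H^L_k(\xi)$, and put
$$
F(m)=F_n(m)=\langle g,m\rangle.
$$
Fix $C_0\ge2$ such that always $2/C_0\le g_k\le C_0/2$. Note that $g$ depends only on the marginals of the measures $m_k$ on $X$.

Fix an integer $\sigma>\tau+r/2$. For a function on $X\times\Sigma$, let $|f|$ be its $C^\sigma$ norm. For a signed measure, let $|\mu|_*$ be the Hilbert (Sobolev) norm given in terms of Fourier coefficients by
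$$
|\mu|_*^2=\sum_{a,b}\ \sum_{\alpha\in\Z^r}(1+|\alpha|)^{-2\sigma}|\hat\mu(a,\alpha,b)|^2.
$$
It is at most $C$ times the total variation of $\mu$. Also $|\mu(f)|\le C|f||\mu|_*$ and $|f\mu|_*\le C|f||\mu|_*$. For sequences of functions we use the norm and the averaging operator
$$
[f]=\max_k|f_k|+\max_{k<n}k|f_{k+1}-f_k|,\qquad (A_mf)_k=\frac1k\sum_{j\le k}m_j(f_j).
$$

Multiply $K_\ell$ by a cutoff function and expand it in a Fourier series in its second argument. On the relevant compact set we get $K_\ell(v,v')=\sum_i\varphi_i(v)\psi_i(v')$ with scalar $\psi_i$, where $\sum_i\|\varphi_i\|_{C^q}\|\psi_i\|_{C^q}<\infty$ for every $q$. Thus
\begin{equation}
\label{layer}
H^\ell=\Phi_\ell\Bigl(H^{\ell-1},\ \sum_i\varphi_i(H^{\ell-1})\,A_m\psi_i(H^{\ell-1})\Bigr).
\end{equation}
All our bounds for the $i$th term are proportional to $\|\varphi_i\|_{C^q}\|\psi_i\|_{C^q}$ with a fixed $q$, so they can be summed. The identity
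\begin{equation}
\label{incr}
(A_mf)_{k+1}-(A_mf)_k=\frac{m_{k+1}(f_{k+1})-(A_mf)_k}{k+1}
\end{equation}
gives $[A_mf]\le C[f]$. Products and compositions with smooth maps preserve boundedness in the norm $[\,\cdot\,]$. Hence $[H^\ell]\le C$ and $[g]\le C$, uniformly in $n$ and $m$.

For two relaxed words $m,m'$ put $\Delta=m'-m$. A dot denotes the derivative in $\varepsilon$ along the segment $m+\varepsilon\Delta$. We have
\begin{equation}
\label{dots}
(A_mf)^{\cdot}=A_m\dot f+A_\Delta f,\qquad (A_mf)^{\cdot\cdot}=A_m\ddot f+2A_\Delta\dot f.
\end{equation}

\begin{mylemma}
\label{grad}
For each $m$ there is a sequence $V$ (the gradient) such that $\dot F=\langle V,\Delta\rangle$ at $m$ for all $\Delta$. It has the form $V_k(\xi,b)=g_k(\xi,b)+U_k(\xi)$, where $[U]\le C\lambda^L$.
\end{mylemma}

{\bf Proof of Lemma~\ref{grad}:} We show by downward induction on $\ell$ that
$$
\dot F=\langle g+U^\ell,\Delta\rangle+\langle B^\ell\cdot\dot H^\ell,m\rangle,\qquad [U^\ell]+[B^\ell]\le C\lambda^{L-\ell},
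$$
where $U^\ell,B^\ell$ do not depend on $\Delta$, and $U^\ell$ does not depend on $b$. For $\ell=L$ this is the chain rule, with $U^L=0$.

For the induction step, differentiate (\ref{layer}). The terms in which no average is differentiated already have the required form. The other terms are $\langle B\,(A_mf)^{\cdot},m\rangle$ with $f=\psi_i(H^{\ell-1})$ and $[B]\le C\lambda^{L-\ell}\|\varphi_i\|_{C^q}$. Use (\ref{dots}) and change the order of summation. Such a term becomes
$$
\sum_jc_j\bigl(\Delta_j(f_j)+m_j(\dot f_j)\bigr),\qquad c_j=\sum_{k=j}^n\frac{m_k(B_k)}k,
$$
and $[c]\le C\lambda[B]$. The first part goes into $U^{\ell-1}$ and the second into $B^{\ell-1}$. Since $\dot H^0=0$, the lemma is proved.

\medskip
For $x\in\Sigma^{n+1}$ let $m^x_k=\delta_{(x_k,k\theta,x_{k+1})}$, and let $w(x)=(*,x_2,\ldots,x_{n+1},0)$. If we replace $x_1$ by $*$, then $F(m^x)$ becomes the cost of $w(x)$ without its last transition. By Lemma~\ref{grad}, changing one symbol changes $F$ by at most $\Lambda$. Therefore
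\begin{equation}
\label{word}
I(w(x))=F(m^x)+O(\Lambda),
\end{equation}
and each word of length $n$ equals $w(x)$ for exactly $N$ sequences $x$.

Let $\mathcal D$ be the family of integer intervals $[i2^j,(i+1)2^j)$, $i\ge1$, $j\ge0$, contained in $[1,n]$. For $J\in\mathcal D$ let $k_J$ be its least point; all points of $J$ lie between $k_J$ and $2k_J$. Each point belongs to $O(\lambda)$ members of $\mathcal D$. Each subinterval of $[1,n]$ is a disjoint union of $O(\lambda)$ members. Moreover,
\begin{equation}
\label{dyadic}
\sum_{J\in\mathcal D}(|J|/k_J)^2\le C\lambda,\qquad\sum_{J\in\mathcal D}1/k_J\le C\lambda.
\end{equation}
On sequences of signed measures we introduce the Hilbert norm
$$
\|\Delta\|^2=\sum_{J\in\mathcal D}\frac{|\Delta(J)|_*^2}{k_J},\qquad\text{where }\Delta(J)=\sum_{k\in J}\Delta_k.
$$
The next lemma is the main estimate of the paper.

\begin{mylemma}
\label{second}
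Let $V$ be the gradient at $m$. For every relaxed word $m'$,
$$
|F(m')-F(m)-\langle V,m'-m\rangle|\le\Lambda\|m'-m\|^2.
$$
\end{mylemma}

{\bf Proof of Lemma~\ref{second}:} Let $\osc_Jf=\max_{j,k\in J}|f_j-f_k|$. For $\gamma\in\{0,\frac12,1\}$ put
$$
\|f\|_\gamma=\max_kk^\gamma|f_k|+\Bigl(\sum_{J\in\mathcal D}k_J^{2\gamma}(\osc_Jf)^2\Bigr)^{1/2}.
$$
We need four inequalities, in which all indices are assumed to lie in $\{0,\frac12,1\}$:
\begin{gather}
\label{three}
\|ff'\|_{\gamma+\gamma'}\le C\|f\|_\gamma\|f'\|_{\gamma'},\qquad
\|f\|_0\le C\lambda[f],\qquad
\|A_mf\|_\gamma\le C\lambda^2\|f\|_\gamma,\\
\label{young}
\|A_\Delta f\|_{\gamma+1/2}\le C\lambda^2\|\Delta\|\,\|f\|_\gamma.
\end{gather}
The first follows from the product rule for oscillations, and the second from (\ref{dyadic}). For the third, note that $|(A_mf)_k|\le C\lambda k^{-\gamma}\|f\|_\gamma$, and apply (\ref{incr}) and (\ref{dyadic}).

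To prove (\ref{young}) we use the dyadic telescoping familiar from Young's theory of integration~\cite{young}. Let $J'_+$ be the right half of an interval $J'\in\mathcal D$. Successive bisection of $J\in\mathcal D$ gives
$$
\sum_{k\in J}\Delta_k(f_k)=\Delta(J)(f_{k_J})+\sum_{J'\subseteq J,\ |J'|>1}\Delta(J'_+)\bigl(f_{k_{J'_+}}-f_{k_{J'}}\bigr).
$$
Put $d(J)^2=\sum_{J'\subseteq J}|\Delta(J')|_*^2/k_{J'}$. By the Cauchy--Schwarz inequality, the modulus of the last expression is at most $Ck_J^{1/2-\gamma}\|f\|_\gamma\,d(J)$. The function $d$ is monotone under inclusion, $d(J)\le\|\Delta\|$, and $\sum_Jd(J)^2\le C\lambda\|\Delta\|^2$. Let $S_k=\sum_{j\le k}\Delta_j(f_j)$. Splitting intervals into members of $\mathcal D$ and using $\gamma\le\frac12$, we get
$$
|S_k|\le C\lambda k^{1/2-\gamma}\|f\|_\gamma\|\Delta\|,\qquad
\osc_JS\le C\lambda k_J^{1/2-\gamma}\|f\|_\gamma\,d(J).
$$
Finally, $(A_\Delta f)_k=S_k/k$, and the oscillation of this sequence on $J$ is at most $k_J^{-1}\osc_JS+|J|k_J^{-2}\max_J|S|$. Together with (\ref{dyadic}) this proves (\ref{young}).

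Now differentiate (\ref{layer}) twice at any point of the segment. We use (\ref{dots}) and the rules $\psi(f)^{\cdot}=\psi'(f)\dot f$ and $\psi(f)^{\cdot\cdot}=\psi'(f)\ddot f+\psi''(f)(\dot f,\dot f)$. All undifferentiated factors are bounded in the norm $[\,\cdot\,]$. Write $\|\dot H^\ell\|_{1/2}=a_\ell\|\Delta\|$ and $\|\ddot H^\ell\|_1=b_\ell\|\Delta\|^2$. Inequalities (\ref{three}) and (\ref{young}) give, with an absolute constant $q$,
$$
a_\ell\le C\lambda^q(1+a_{\ell-1}),\qquad b_\ell\le C\lambda^q(1+a_{\ell-1}^2+b_{\ell-1}),\qquad a_0=b_0=0.
$$
Hence $a_L\le C\lambda^{qL}$ and $b_L\le C\lambda^{2qL}$. The same rules then give $\|(A_mg)^{\cdot\cdot}\|_1\le\Lambda\|\Delta\|^2$. Since $F=n(A_mg)_n$, we obtain $|\ddot F|\le\Lambda\|\Delta\|^2$. Taylor's formula completes the proof.

\medskip
We next compare different lengths. In what follows $n/C_0\le n'\le C_0n$. A sequence of measures $m'$ of length $n'$ is rescaled to length $n$ by the linear map
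$$
(Rm')_k=n\int_{(k-1)/n}^{k/n}m'_{\lceil n'u\rceil}\,du.
$$

\begin{mylemma}
\label{scale}
For every relaxed word $m'$ of length $n'$ we have $F_{n'}(m')=\frac{n'}nF_n(Rm')+O(\Lambda)$.
\end{mylemma}

{\bf Proof of Lemma~\ref{scale}:} For $u\in(0,1]$ put $k=\lceil nu\rceil$ and $k'=\lceil n'u\rceil$. Suppose that two sequences $f,f'$ are bounded by $C$, and that $|f_k-f'_{k'}|\le M/k$ for all $u$, where $M\ge1$. The number $(A_{Rm'}f)_k$ is the mean of $m'_{\lceil n'v\rceil}(f_{\lceil nv\rceil})$ over $v\in(0,k/n]$. The number $(A_{m'}f')_{k'}$ is the mean of $m'_{\lceil n'v\rceil}(f'_{\lceil n'v\rceil})$ over $v\in(0,k'/n']$. The endpoints differ by $O(1/n)$, which changes a mean by $O(1/k)$. The difference of the integrands changes it by at most $k^{-1}\sum_{j\le k}M/j$. So the two averages differ by at most $C\lambda M/k$.

By (\ref{layer}) and induction, the function $H^\ell_k$ for $Rm'$ differs from the function $H^\ell_{k'}$ for $m'$ by at most $C\lambda^\ell/k$. One more application of the estimate, to $g$ and $u=1$, proves the lemma.

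\section{Reduction to nonhomogeneous Markov chains.}

We call a probability distribution on $\Sigma^{n+1}$ {\it admissible} if it has the form
$$
\nu(x)=\prod_{k=1}^{n+1}\chi_k(x_k)\prod_{k=1}^n e^{-\phi_k(x_k,x_{k+1})},\qquad\chi_k\ge0,\quad|\phi_k|\le C_0.
$$
No bound is imposed on the one-letter weights $\chi_k$. This matters because the term $U$ in Lemma~\ref{grad} is unbounded.

Such a distribution is a nonhomogeneous Markov chain. Its transition probabilities $P_k(a,b)$ are proportional to $e^{-\phi_k(a,b)}$ times a function of $b$. Hence
\begin{equation}
\label{mix}
P_k(a,b)\ge\kappa P_k(a',b)\quad\text{for all }a,a',b,\qquad\kappa=e^{-4C_0}.
\end{equation}
Each step therefore contracts the total variation distance by the factor $1-\kappa$. The same is true of the reversed chain.

\begin{mylemma}
\label{chain}
There is a constant $C_1$ such that every admissible distribution $\nu$ has the following properties.

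{\rm\bf A.} Let $v_k(a,b)$ be vectors of a Euclidean space. Put $S=\sum_kv_k(x_k,x_{k+1})$ and $\mathcal T=\sum_{k,a,b}v_k(a,b)\otimes v_k(a,b)$. If $\varepsilon>0$ and no eigenvalue of $\mathcal T$ exceeds $1/(4C_1\varepsilon)$, then
$$
\ln\E_\nu\exp\bigl(\varepsilon\|S-\E_\nu S\|^2\bigr)\le2C_1\varepsilon\tr\mathcal T.
$$

{\rm\bf B.} If the $v_k(a,b)$ are real numbers of modulus at most $M$, then $\nu(|S-\E_\nu S|\le2M)\ge cn^{-3}$.
\end{mylemma}

{\bf Proof of Lemma~\ref{chain}.A:} This combines two standard arguments. First let the $v_k$ be real, with $|v_k|\le c_k$, and put $c_0=0$. Reveal the letters one at a time. By (\ref{mix}), the $k$th martingale difference of $S$ is at most $2c_{k-1}+2\sum_{j\ge k}(1-\kappa)^{j-k}c_j$ in modulus. The squares of these bounds sum to at most $C_1\sum c_k^2$. The Azuma--Hoeffding estimate gives $\E e^{S-\E S}\le\exp(\frac12C_1\sum c_k^2)$.

In the vector case we thus have $\E e^{(u,S-\E S)}\le\exp(\frac12C_1(\mathcal Tu,u))$ for every vector $u$. Take for $u$ a standard Gaussian vector multiplied by $\sqrt{2\varepsilon}$, and average. The left side becomes $\E\exp(\varepsilon\|S-\E S\|^2)$. The right side becomes $\det(1-2C_1\varepsilon\mathcal T)^{-1/2}$. It remains to use $(1-y)^{-1/2}\le e^y$ for $0\le y\le\frac12$.

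{\bf Proof of Lemma~\ref{chain}.B:} We may take $M=1$. The variable $S'=S-\E S$ has mean zero and modulus at most $2n$. So each of the events $S'\le1$ and $S'\ge-1$ has probability at least $1/(2n+1)$.

Let $x,x'$ be independent with law $\nu$. Consider the $n+2$ sequences $(x_1,\ldots,x_k,x'_{k+1},\ldots,x'_{n+1})$, $0\le k\le n+1$. By (\ref{mix}), the law of each is at most $\nu/\kappa$. The values of $S'$ at consecutive ones differ by at most $4$. If $S'(x)\le1$ and $S'(x')\ge-1$, then one of these values lies in $[-2,2]$. Hence $(2n+1)^{-2}\le(n+2)\kappa^{-1}\nu(|S'|\le2)$. The lemma is proved.

\medskip
For a distribution $\nu$ on $\Sigma^{n+1}$, let $\Ent\nu$ be its Shannon entropy and let $m^\nu=\E_\nu m^x$. Fix $s\in(0,1]$ and put
\begin{equation}
\label{gamma}
\Gamma_n(s)=\max_\nu\bigl(\Ent\nu-sF(m^\nu)\bigr),
\end{equation}
where the maximum is over all distributions.

\begin{myprop}
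\label{upper}
We have $\ln Z_n(s)\le\Gamma_n(s)+\Lambda$.
\end{myprop}

{\bf Proof of Proposition~\ref{upper}:} Let $v_k(a,b)$ be the sequence of measures with $\delta_{(a,k\theta,b)}$ in place $k$ and zeros elsewhere. Then $m^x=\sum_kv_k(x_k,x_{k+1})$. We work in the span of these vectors, with the norm $\|\cdot\|$. Since $\|v_k(a,b)\|^2\le C\lambda/k$, the operator $\mathcal T$ of Lemma~\ref{chain} satisfies
$$
\tr\mathcal T\le C\lambda^2.
$$
Let $\Lambda_0$ be the factor in Lemma~\ref{second}. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\mathcal T$ with eigenvalues at most $1/(4C_1\Lambda_0)$. The rank $d$ of $1-\Pi$ is at most $4C_1\Lambda_0\tr\mathcal T\le\Lambda$. Since $\|m^x\|\le Cn$, we can split $\Sigma^{n+1}$ into at most $(Cn)^d\le e^\Lambda$ classes, on each of which the vectors $(1-\Pi)m^x$ form a set of diameter at most one.

Choose the class with the largest sum of $e^{-sF(m^x)}$. Let $\mu$ be the distribution on this class proportional to these weights. By (\ref{word}), and by Lemma~\ref{second} at the point $m^\mu$,
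\begin{align}
\ln Z_n(s)&\le\Ent\mu-s\E_\mu F(m^x)+\Lambda\notag\\
&\le\Ent\mu-sF(m^\mu)+\Lambda_0\E_\mu\|\Pi(m^x-m^\mu)\|^2+\Lambda.\label{cell}
\end{align}

Let $g$ be computed for $m^\mu$. Among the distributions with the same one-letter marginals as $\mu$, let $\nu$ maximize $\Ent\nu-s\langle g,m^\nu\rangle$. The product of the marginals is a competitor, and the entropy has infinite slope at zero. So $\nu$ is positive on the product of the supports of the marginals. Lagrange's rule then gives
$$
\nu(x)=e^{-s\langle g,m^x\rangle}\prod_k\chi_k(x_k),
$$
and $\nu$ is admissible. The relaxed words $m^\nu$ and $m^\mu$ have the same marginals on $X$, so $F(m^\nu)=\langle g,m^\nu\rangle$. The sum $\sum_k\ln\chi_k(x_k)$ has the same mean under $\mu$ and $\nu$. For the relative entropy $\mathrm{KL}=\E_\mu\ln(\mu/\nu)$ this gives
\begin{equation}
\label{pyth}
\Ent\mu-sF(m^\mu)=\Ent\nu-sF(m^\nu)-\mathrm{KL}\le\Gamma_n(s)-\mathrm{KL}.
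\end{equation}

The mean minimizes the mean square deviation, and $\E_\mu f\le\mathrm{KL}+\ln\E_\nu e^f$ for every function $f$. Applying Lemma~\ref{chain}.A to the vectors $\Pi v_k(a,b)$ with $\varepsilon=\Lambda_0$, we get
$$
\Lambda_0\E_\mu\|\Pi(m^x-m^\mu)\|^2\le\Lambda_0\E_\mu\|\Pi(m^x-m^\nu)\|^2\le\mathrm{KL}+2C_1\Lambda_0\tr\mathcal T.
$$
Substitute this and (\ref{pyth}) in (\ref{cell}). The relative entropy cancels, and the proposition is proved.

\section{Completion of the proof of Theorem~\ref{sharp}.}

From now on $\nu$ is a maximizer in (\ref{gamma}), and $V$ is the gradient at $m^\nu$. The maximizer is strictly positive, again because of the infinite slope of the entropy. The first-order condition reads
$$
\nu(x)=\Xi^{-1}e^{-s\langle V,m^x\rangle},\qquad x\in\Sigma^{n+1},
$$
with a normalizing constant $\Xi$. We stretch this chain to the length $n'$ by putting
$$
V'_k=n'\int_{(k-1)/n'}^{k/n'}V_{\lceil nu\rceil}\,du,\qquad
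\nu'(x)=(\Xi')^{-1}e^{-s\langle V',m^x\rangle},\quad x\in\Sigma^{n'+1}.
$$
By Lemma~\ref{grad}, both chains are admissible, $[V']\le\Lambda$, and
\begin{equation}
\label{adj}
|V'_{\lceil n'u\rceil}-V_{\lceil nu\rceil}|\le\frac{\Lambda}{\lceil nu\rceil},\qquad\langle V',m'\rangle=\frac{n'}n\langle V,Rm'\rangle\quad\text{for all }m'.
\end{equation}
The phases are not stretched: position $k$ still has the phase $k\theta$. We need condition (\ref{dioph}) to show that this does no harm.

\begin{mylemma}
\label{aver}
Put $\Delta=Rm^{\nu'}-m^\nu$. Then $\|\Delta\|\le\Lambda$, $|\langle V,\Delta\rangle|\le\Lambda$, and $\ln\Xi'=\frac{n'}n\ln\Xi+O(\Lambda)$.
\end{mylemma}

{\bf Proof of Lemma~\ref{aver}:} Choose an integer $M=O(\lambda)$ with $(1-\kappa)^M\le1/n$. For a function $v$ on $X\times\Sigma$ and a phase $\phi\in\T$, consider the distribution of letters $x_{-M},\ldots,x_{M+1}$ proportional to
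$$
\exp\Bigl(-s\sum_{|j|\le M}v(x_j,\phi+j\theta,x_{j+1})\Bigr).
$$
Let $\rho_v(a,\phi,b)$ be the probability that $x_0=a$ and $x_1=b$. A derivative of this probability, in $\phi$ or in $v$, is a universal polynomial in expectations of products of the indicator of the event and derivatives of the exponent. Hence
\begin{equation}
\label{rho}
|\rho_v|\le C(1+M|v|)^\sigma,\qquad|\rho_v-\rho_{v'}|\le CM(1+M|v|+M|v'|)^\sigma|v-v'|.
\end{equation}

Let $2M<k\le n-M$. The law of $x_{k-M},\ldots,x_{k+M+1}$ under $\nu$ differs in two ways from the distribution above with $v=V_k$ and $\phi=k\theta$. First, its two end letters carry extra weights. Removing one of them changes only the initial distribution of the forward or the reversed chain. By (\ref{mix}), this changes the law of the central pair by $O(1/n)$. Second, $V_{k+j}$ stands in place of $V_k$, which changes the exponent by at most $CM^2[V]/k$. Thus $m^\nu_k$ differs from $\rho_{V_k}\delta_{k\theta}$ by at most $\Lambda/k$ in total variation. There are only $O(M)$ other values of $k$.

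Let $\mathsf h$ be the Haar probability measure on the closure of $\theta\Z$. Consider the measures $\sum_{j\le k}(\delta_{j\theta}-\mathsf h)$. Their Fourier coefficients vanish when $\alpha\cdot\theta\in2\pi\Z$. Otherwise they are geometric sums of size $O(|\alpha|^\tau)$, by (\ref{dioph}). Since $\sigma>\tau+r/2$, these measures are bounded in the Sobolev norm $|\cdot|_*$, uniformly in $k$. Summation by parts and (\ref{rho}) now give
$$
\Bigl|\sum_{j\le k}\bigl(m^\nu_j-\rho_{V_j}\mathsf h\bigr)\Bigr|_*\le\Lambda\quad\text{for all }k.
$$
The same holds for $\nu'$ and $V'$. Consequently, with errors measured in the norm $|\cdot|_*$,
\begin{equation}
\label{partial}
\sum_{j\le k}\Delta_j=n\int_0^{k/n}\bigl(\rho_{V'_{\lceil n'u\rceil}}-\rho_{V_{\lceil nu\rceil}}\bigr)\mathsf h\,du+O(\Lambda)=O(\Lambda),
\end{equation}
where the last step uses (\ref{adj}) and (\ref{rho}). By (\ref{dyadic}) we get $\|\Delta\|\le\Lambda$. Summation by parts gives $|\langle V,\Delta\rangle|\le\Lambda$.

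So far we have used only the form and the bounds of $V$. The estimates therefore remain valid, uniformly, if we keep $V$ fixed and replace $s$ by any $s'\in[0,s]$ in the definitions of both chains. By (\ref{adj}), the derivative of $\frac n{n'}\ln\Xi'-\ln\Xi$ in $s'$ equals $-\langle V,\Delta\rangle$. At $s'=0$ this difference is $O(1)$. Integration proves the last assertion of the lemma.

\begin{myprop}
\label{lower}
For $n/C_0\le n'\le C_0n$ there are at least $\exp(\frac{n'}n\Ent\nu-\Lambda)$ words of length $n'$ whose cost differs from $\frac{n'}nF(m^\nu)$ by at most $\Lambda$.
\end{myprop}

{\bf Proof of Proposition~\ref{lower}:} Draw $x$ from $\nu'$. By Lemma~\ref{chain}.B, the inequality
\begin{equation}
\label{ev1}
|\langle V',m^x-m^{\nu'}\rangle|\le\Lambda
\end{equation}
holds with probability at least $cn^{-3}$.

The map $R$ sends a unit mass in place $k$ to masses at most one in $O(1)$ places comparable with $k$. So the operator $\mathcal T$ for the sum $Rm^x$ again has trace $O(\lambda^2)$. Apply Lemma~\ref{chain}.A with $\varepsilon=c\lambda^{-2}$, and then Markov's inequality. We find that $\|Rm^x-Rm^{\nu'}\|^2\le C\lambda^3$ with probability at least $1-n^{-4}$. By Lemma~\ref{aver}, on this event
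\begin{equation}
\label{ev2}
\|Rm^x-m^\nu\|\le\Lambda.
\end{equation}

Thus (\ref{ev1}) and (\ref{ev2}) hold together with probability at least $cn^{-3}/2$. For each such $x$, formula (\ref{adj}) and Lemma~\ref{aver} give $|\langle V,Rm^x-m^\nu\rangle|\le\Lambda$. By (\ref{word}) and Lemmas~\ref{scale} and~\ref{second},
$$
I(w(x))=\frac{n'}nF_n(Rm^x)+O(\Lambda)=\frac{n'}nF_n(m^\nu)+O(\Lambda).
$$
Moreover,
$$
-\ln\nu'(x)=\ln\Xi'+s\langle V',m^x\rangle=\frac{n'}n\bigl(\ln\Xi+s\langle V,m^\nu\rangle\bigr)+O(\Lambda)=\frac{n'}n\Ent\nu+O(\Lambda).
$$
Dividing the probability of the event by the largest probability of one of its points, and then by $N$, we obtain the required number of words.

\medskip
{\bf Completion of the proof of Theorem~\ref{sharp}:} Propositions~\ref{lower} and~\ref{upper} give
$$
\ln Z_{n'}(s)\ge\frac{n'}n\Gamma_n(s)-\Lambda\ge\frac{n'}n\ln Z_n(s)-\Lambda.
$$
We may exchange $n$ and $n'$. Hence
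$$
\Bigl|\frac{\ln Z_{n'}(s)}{n'}-\frac{\ln Z_n(s)}n\Bigr|\le C\,\frac{(\ln n)^{AL}}n\qquad\text{for }n\le n'\le2n.
$$
The sum of these bounds over $n,2n,4n,\ldots$ has the same order as its first term. So $n^{-1}\ln Z_n(s)$ converges to a limit $\mathcal P(s)$ at the rate claimed. By Lemma~\ref{rough}, the function $\mathcal P$ is continuous and strictly decreasing, $\mathcal P(0+)=\ln N>0$, and $\mathcal P(1)<0$. Let $\beta$ be its root.

Let $z$ be large and put $n=\lceil z\rceil$. Words of cost at most $z$ have length at most $C_0z$. Therefore
$$
\tilde Q(z)\le e^{\beta z}\sum_{j\le C_0z}Z_j(\beta)\le e^{\beta z+\Lambda}.
$$
For the lower bound take $s=\beta$. By Proposition~\ref{upper}, $\Ent\nu\ge\beta F(m^\nu)-\Lambda$. Let $\Lambda_1$ be the error in Proposition~\ref{lower}, and put
$$
n'=\bigl\lfloor n(z-\Lambda_1)/F(m^\nu)\bigr\rfloor.
$$
Since $2n/C_0\le F(m^\nu)\le C_0n/2$, this length is in the permitted range. The words of Proposition~\ref{lower} then have cost at most $z$, and there are at least $e^{\beta z-\Lambda}$ of them. Thus
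$$
\ln\tilde Q(z)=\beta z+O((\ln z)^{AL}).
$$
This is the stated formula for $p(t)$. It also shows that $\beta$ is the exponent of Theorem~\ref{main}.

Finally, fix a prompt. Overwrite the first letters of a long word with it. Each result has a bounded number of preimages, and by Lemma~\ref{grad} the cost changes by $O(\Lambda)$. So the same estimate holds for the number of words of cost at most $z$ that begin with the prompt. Conditioning on the prompt changes all costs by one constant. Theorem~\ref{sharp} is proved.

\section{Proof of Theorem~\ref{non}.}

All three constructions use uniform attention, that is, $K_\ell(v,v')=v'$.

\medskip
{\bf Proof of Theorem~\ref{non}.1:} Take two letters. Let $y^0_k$ be the indicator of $x_k=*$, and let $y^\ell_k=k^{-1}\sum_{j\le k}y^{\ell-1}_j$. By induction, $ky^\ell_k\sim(\ln k)^{\ell-1}/(\ell-1)!$ for $\ell\ge1$. Give both letters the logit $0$ and the space the logit $3y^L_k$. Since $\ln(2+e^{3y})=\ln3+y+O(y^2)$, all $2^n$ words of length $n$ have the same cost
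$$
n\ln3+\sum_{k\le n}y^L_k+O(1)=n\ln3+(1+o(1))\frac{(\ln n)^L}{L!}.
$$
This cost is eventually increasing in $n$, so the word of rank $t$ has length $\log_2t+O(1)$. The assertion follows, with $\beta=\log_32$.

\medskip
{\bf Proof of Theorem~\ref{non}.2:} Take the letters $\pm1$, and let $S_k$ be the sum of the letters among $x_1,\ldots,x_k$. Give both letters the logit $0$ and the space the logit $|S_k|/k$. Two ReLU units compute the modulus. For $|w|=n$, the difference $I(w)-n\ln3$ lies between $\frac13\sum_{k\le n}|S_k|/k$ and $C+\sum_{k\le n}|S_k|/k$. By the law of large numbers it is $o(n)$ for most words, so $\beta=\log_32$. For a simple random walk $S_k$ we then have
$$
Z_n(\beta)\le\E\exp\Bigl(-\frac{\beta}{3n}\sum_{k\le n}|S_k|\Bigr).
$$
Split $[1,n]$ into about $n^{1/3}$ intervals of length about $n^{2/3}$. Whatever the past, with probability at least $c$ we have $|S_k|\ge n^{1/3}$ on the whole second half of a given interval. This follows from Donsker's theorem, applied to the increments directed away from zero. Each interval thus contributes a factor at most $1-c$, and $Z_n(\beta)\le C\exp(-cn^{1/3})$. Hence
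$$
\tilde Q(z)\le2^{z/2+1}+e^{\beta z}\sum_{n>z/2}Z_n(\beta)\le C\exp(\beta z-cz^{1/3}),
$$
which gives the assertion.

\medskip
{\bf Proof of Theorem~\ref{non}.3:} We use the known fact that uniform attention can keep counters~\cite{BAG}. Consider a finite program that runs forever on finitely many counters, initially zero. Its instructions are of three kinds.
\begin{itemize}
\item An {\it increment} adds one to a counter. It has one outcome.
\item A {\it test} has two outcomes. If the counter is positive, one is subtracted from it; otherwise it stays zero.
\item A {\it toss} has two outcomes, which change no counter and lead to the same next instruction.
\end{itemize}
Each outcome prescribes the next instruction, and two tosses never follow each other. We take the outcomes of all instructions as letters. The last symbol $x_k$ then determines the current instruction.

For the $i$th counter, assign to each letter the change that it makes, and assign $-\frac12$ to the symbol $*$. Attention computes the average $y_i=(\text{value of the counter}-\frac12)/k$. We have $0<|y_i|<1$, and $y_i>0$ exactly when the counter is positive.

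Give the space the logit $0$. Give the outcomes of the current instruction the base value $1$ if it is a toss, and $-2$ otherwise. Give all other letters the base value $-6$. These values are coordinates of the embedding of $x_k$. To obtain the logits, add $y_i$ to the subtracting outcome of each test of counter $i$, and $-y_i$ to its other outcome. The maps $K_1$ and $\Phi_1$ are linear, and all weights are rational.

At a toss, the two largest logits belong to its two outcomes. At any other instruction they belong to the space and the correct outcome. All retained probabilities are bounded away from $0$ and $1$, so $I(w)=\Theta(|w|+1)$. Let $b(n)$ be the number of tosses among the first $\lfloor n\rfloor$ executed instructions. There are $2^{b(n)}$ words of length $n$, unless instruction $n+1$ is a toss, in which case there are none. For large $z$ this gives
$$
2^{b(cz)}\le\tilde Q(z)\le Cz\,2^{b(Cz)}.
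$$
It remains to choose the program.

First, let it run $d-1$ nested loops of length $j$ after its $j$th toss. Then $b(n)=\Theta(n^{1/d})$, so $\ln\tilde Q(z)=\Theta(z^{1/d})$ and $\ln(1/p(t))=\Theta((\ln t)^d)$. For $d=2$ this is a law of lognormal type.

Next, let its $j$th stage multiply a counter holding $(j-1)!$ by $j$, which takes $\Theta(j!)$ steps. Insert a toss after every instruction of the even stages, and none in the odd stages. Then $b(n)/n$ has a positive upper limit and zero lower limit, and so does $z^{-1}\ln\tilde Q(z)$.

Finally, take any counter machine. Insert a toss after each of its instructions, and replace halting by an endless loop of increments. If the machine never halts, then $b(n)=\Theta(n)$ and $\ln(1/p(t))=O(\ln t)$. If it halts, then $\tilde Q(z)=O(z)$ and $p(t)$ decreases exponentially. The halting problem for counter machines is undecidable~\cite{minsky}. Theorem~\ref{non} is proved.

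\end{document}
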